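# Monotonicity relative to the solution for nonlinear diffusion and its application to steady state reaction-diffusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Derivative-free methods for monotone equations have been applied to discretizations $F(v)=0$ of $-\operatorname{div}(\delta(\varphi)\nabla\varphi)+g=s$, on the hypothesis that the reaction $g$ is strong enough to make $F$ monotone. We ask how much monotonicity the diffusion supplies by itself. Let $\Phi(t)=\int_0^t\delta$ and let $w$ be a solution in a box $[0,M]^n$. Assume that $s\ge0$, that $g$ is nondecreasing and vanishes at $0$, and that either $g(w)\le s$ or $g/\Phi$ is nondecreasing. When the diffusion is a weighted graph Laplacian applied to $\Phi(v)$, we prove that $|\delta'|\Phi\le\delta^2$ implies $\langle F(v),v-w\rangle\ge0$ on the whole box, for data of any size. The constant in this condition is optimal, and for $\Phi(t)=t^m$ the exact range is $m\ge1/2$. For positive $C^1$ diffusivities satisfying the condition strictly, Lipschitz reactions and bounded sources, a strong form of the inequality holds for the usual five-point schemes on all fine grids of the square. If also $s\le g(M)$, a preconditioned residual iteration with a small fixed step converges from every feasible point at a linear rate independent of the mesh.

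**Keywords:** Monotone mapping, Minty condition, Hardy inequality, Reaction-diffusion problems, Derivative-free algorithm.

## 1 Introduction

We study the bound constrained system

$$\text{Find } v\in\Omega=[0,M]^n \text{ such that } F(v)\equiv A(v)v+G(v)-s=0, \tag{1}$$

obtained by discretizing, on a domain $R$, the problem

$$-\operatorname{div}(\delta(\varphi)\nabla\varphi)+g(x,\varphi)=s(x)\ \text{ in } R,\qquad \varphi=0\ \text{ on }\partial R .$$

The mapping $F$ is *monotone* if $\langle F(v)-F(v'),v-v'\rangle\ge0$ for all $v,v'\in\Omega$. We call it *monotone relative to a zero* $w$ if

$$\langle F(v),v-w\rangle\ge0\quad\text{for all } v\in\Omega. \tag{2}$$

This is also known as the Minty condition.

Batta, La Cruz and Noguera [1] solve (1) by a variant of the spectral residual method [2]. They obtain monotonicity from an estimate of Galligani [3], which requires

$$C>\frac{\Lambda^2\beta^2}{2\delta_{min}}. \tag{3}$$

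Here $C$ is the monotonicity constant of $g$, $\Lambda$ is the Lipschitz constant of $\delta$, and $\beta$ bounds difference quotients of the grid functions involved. Thus the reaction must compensate for the nonlinearity of the diffusion. This excludes pure diffusion. It also excludes the reaction $\varphi^2/(1+\varphi^2)$ tested in [1], for which $C=0$.

Can the diffusion provide the monotonicity by itself? For arbitrary pairs of points it cannot: on fine grids $F$ is not monotone on $\Omega$ unless $\delta$ is constant (Proposition 3). But projection methods such as [4] only compare a point with a solution, and for these pairs the answer is different. Put $\Phi(t)=\int_0^t\delta$ and consider the condition

$$|\delta'|\,\Phi\le\delta^2, \tag{4}$$

which says that $\log\Phi$ is concave and $\Phi^2$ is convex. Suppose that the source is nonnegative and the reaction satisfies Assumption 2 below. We prove the following.

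- If the diffusion is discretized as $L\Phi(v)$, with $L$ any weighted graph Laplacian, then (4) implies (2) (Theorem 1).
- If (4) is strict and the data are regular, a strong form of (2) holds on fine grids for the five-point scheme of [1, Section 3], with a constant independent of the mesh (Theorem 2). If the upper bound $M$ is a supersolution, a preconditioned residual iteration then converges globally at a mesh-independent rate (Theorem 3).
- The right side of (4) cannot be multiplied by any constant larger than $1$, for increasing or for decreasing $\delta$. Among the powers $\Phi(t)=t^m$, the conclusion of Theorem 1 holds exactly for $m\ge1/2$ (Theorem 4).

Unlike (3), these results need no bound on the gradient, no lower bound on the reaction and no smallness of the data.

Several related facts are known. For finite elements, discrete solutions are unique on fine meshes [5], or when they vary little across each element [6]. Operators of the form $-\Delta\Phi(\cdot)$ are studied through accretivity in $L^1$; see [7], and [8] for graphs. For power laws there are also contraction estimates for distances between powers of solutions [9]. The Kirchhoff substitution $U=\Phi(v)$ linearizes $L\Phi(v)$, but it changes the unknown on which a method acts, and it does not linearize the scheme of [1]. The preconditioned residual iteration is due to Zarantonello [10], and its standard convergence theory assumes strong monotonicity [11, 12]. To our knowledge, none of this gives (2) under (4).

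Our proof tests the equation for $w$ with a nonlinear function of $v$ and $w$. This idea comes from Picone's inequality and the supersolution proof of Hardy's inequality; see [13, 14]. Indeed, the second-order expansion of (2) at $w$ is a Hardy inequality. The new ingredient is a test function that works at every distance from $w$ without loss in the constant.

Section 2 proves the inequality on graphs. Section 3 treats the five-point schemes and the algorithm. Section 4 contains examples and the proof of optimality, and Section 5 some closing comments.

We use the Euclidean inner product and norm, and write $t^\pm=\max\{\pm t,0\}$. Scalar functions and inequalities apply to vectors componentwise. On an edge $(i,j)$ we put $Dz=z_j-z_i$. For $v,w\in\Omega$ we write

$$U=\Phi(v),\qquad W=\Phi(w),\qquad e=v-w,\qquad E=U-W.$$

## 2 Description of the inequality and its proof

In this section

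$$F(v)=L\Phi(v)+G(v)-s,\qquad G(v)_i=g_i(v_i), \tag{5}$$

where $L$ is any symmetric matrix with off-diagonal entries $-b_{ij}\le0$ and row sums $r_i\ge0$. Thus

$$\langle Lx,z\rangle=\sum_{i<j}b_{ij}\,Dx\,Dz+\sum_i r_ix_iz_i. \tag{6}$$

We make two assumptions. The first allows $\delta$ to vanish or blow up at $0$.

**Assumption 1.** *The function $\delta$ is positive, continuously differentiable and integrable on $(0,M]$, and $|\delta'|\Phi\le\theta\delta^2$ for some $\theta\in(0,1]$.*

**Assumption 2.**

*i) Each $g_i$ is nondecreasing on $[0,M]$, with $g_i(0)=0$, and $s\ge0$.*

*ii) The point $w\in\Omega$ is a zero of $F$. For each $i$, either $g_i(w_i)\le s_i$ or $g_i/\Phi$ is nondecreasing on $(0,M]$.*

**Remark 1.** The alternative in ii) is automatic when $G=0$. It is also automatic when $g_i=g$ and $s_i=s$ do not depend on $i$. Indeed, the diffusion term is nonnegative at a largest component of $w$, so $g(\max_i w_i)\le s$. The same holds for the schemes of Section 3.

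Let $I\subset(0,\infty)$ be a compact interval. We call $a:I\to(0,\infty)$ *admissible* if it is continuously differentiable and $y|a'(y)|\le a(y)$. Then $ya(y)$ is nondecreasing and $a(y)/y$ is nonincreasing. In the next two propositions $U$ and $W$ are numbers in $I$, and

$$H(U,W)=a(U)+a(W)+\int_W^U\frac{a(y)}{y}\,dy.$$

Proposition 1 will control the discriminant of a quadratic form.

**Proposition 1.** *If $a$ is admissible, then $H(U,W)\le2\sqrt{a(U)a(W)\,U/W}$.*

*Proof.* Let $z=\sqrt{UWa(U)/a(W)}$. The identities

$$\frac{z^2}{W^2}=\frac{Ua(U)}{Wa(W)},\qquad \frac{U^2}{z^2}=\frac{a(W)/W}{a(U)/U}$$

show that $z$ lies between $U$ and $W$. In either order of $U$ and $W$, the monotonicity of $a(y)/y$ and of $ya(y)$ gives

$$\int_W^z\frac{a(y)}y\,dy\le\frac{a(W)}{W}(z-W),\qquad \int_z^U ya(y)\,\frac{dy}{y^2}\le Ua(U)\Big(\frac1z-\frac1U\Big).$$

Hence $H(U,W)\le a(W)z/W+a(U)U/z$. Both terms equal $\sqrt{a(U)a(W)U/W}$. $\square$

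Proposition 2 constructs the test function and proves the inequality on a single edge.

**Proposition 2.** *Let $a$ be admissible, with primitive $\Psi$. There is a Lipschitz function $\chi:I^2\to[0,\infty)$ such that*

$$W\chi(U,W)\le(U-W)(\Psi(U)-\Psi(W)), \tag{7}$$

*and, for any two pairs $(U_0,W_0),(U_1,W_1)\in I^2$,*

$$D(U-W)\;D\big(\Psi(U)-\Psi(W)\big)\ge DW\;D\chi(U,W), \tag{8}$$

*where $D$ denotes the value at the second pair minus the value at the first.*

*Proof.* Define $\chi=\chi_0-\chi_1$, with

$$\chi_0(U,W)=\int_W^U\Big(\frac Uy-1\Big)a(y)\,dy,\qquad \chi_1(U,W)=\int_U^{\max I}H^-(y,W)\,dy.$$

Both functions are Lipschitz. Since $H(y,W)>0$ for $y\ge W$, we have $\chi(W,W)=0$. Moreover,

$$\partial_U\chi=H^+(U,W)-a(U)-a(W)=\max\Big\{\int_W^U\frac{a(y)}y\,dy,\ -a(U)-a(W)\Big\}$$

has the sign of $U-W$. Therefore $\chi\ge0$. Also $\chi\le\chi_0$, and $|U/y-1|\le|U/W-1|$ for $y$ between $U$ and $W$. This proves (7).

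Exchanging the two pairs does not change (8), so we may assume $q=W_1-W_0\ge0$. Put $p=U_1-U_0$ and consider the segment $U=U_0+tp$, $W=W_0+tq$, $0\le t\le1$. Since $\partial_WH=a'(W)-a(W)/W\le0$, the function $\chi_1$ is nondecreasing in $W$. Also $\partial_W\chi_0=(1-U/W)a(W)$. Taking difference quotients from the right, we obtain for almost every $t$

$$\frac{d}{dt}\chi(U,W)\le\big(H^+-a(U)-a(W)\big)p+\Big(1-\frac UW\Big)a(W)\,q.$$

Consequently,

$$(p-q)\big(a(U)p-a(W)q\big)-q\,\frac{d}{dt}\chi(U,W)\ \ge\ a(U)p^2-H^+pq+a(W)\frac UWq^2.$$

The right side is nonnegative by Proposition 1. Since $a(U)p-a(W)q$ is the derivative of $\Psi(U)-\Psi(W)$, integration over $[0,1]$ gives (8). $\square$

Theorem 1 is our main inequality. We write $\delta_{max}=\sup\delta$, which may be infinite.

**Theorem 1.** *Let $F$ be given by (5), and let Assumptions 1 and 2 hold. Then, for all $v\in\Omega$,*

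$$\langle F(v),v-w\rangle\ \ge\ \frac{1-\theta}{\delta_{max}}\,\big\langle L(\Phi(v)-\Phi(w)),\Phi(v)-\Phi(w)\big\rangle\ \ge\ 0.$$

*Proof.* Let $\varepsilon=(1-\theta)/\delta_{max}$ and $a=(\Phi^{-1})'$. At $y=\Phi(t)$ we have

$$a(y)=\frac1{\delta(t)},\qquad -\frac{ya'(y)}{a(y)}=\frac{\delta'(t)\Phi(t)}{\delta(t)^2}. \tag{9}$$

Thus $y|a'|\le\theta a\le a-\varepsilon$, and $a-\varepsilon$ is admissible on every compact subinterval of $(0,\Phi(M)]$.

We first show that, for any $v,w\in\Omega$,

$$LW\ge0\quad\Longrightarrow\quad\langle LE,e\rangle\ge\varepsilon\langle LE,E\rangle. \tag{10}$$

Suppose that all components of $U$ and $W$ are positive. Apply Proposition 2 to $a-\varepsilon$, whose primitive is $\Phi^{-1}(y)-\varepsilon y$, and put $\chi_i=\chi(U_i,W_i)$. By (6), (7) and (8),

$$\langle LE,e-\varepsilon E\rangle\ge\sum_{i<j}b_{ij}\,DW\,D\chi+\sum_ir_iW_i\chi_i=\langle LW,\chi\rangle\ge0.$$

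In general, replace $U$ and $W$ by $(1-\nu)U+\nu\Phi(M)\mathbf 1$ and $(1-\nu)W+\nu\Phi(M)\mathbf 1$. This preserves $LW\ge0$ because $L\mathbf 1\ge0$. Letting $\nu\downarrow0$ proves (10), since $\Phi^{-1}$ is continuous.

Now we include the reaction. Put $\gamma_i=0$ if $g_i(w_i)\le s_i$. Otherwise $w_i>0$, and we put $\gamma_i=g_i(w_i)/W_i$. Assumption 2 gives

$$s_i-g_i(w_i)+\gamma_iW_i\ge0,\qquad \big(g_i(v_i)-g_i(w_i)\big)e_i\ge\gamma_iE_ie_i. \tag{11}$$

When $\gamma_i>0$, the second inequality reads $(g_i(v_i)-\gamma_iU_i)e_i\ge0$, and it holds because $g_i/\Phi$ is nondecreasing.

Let $\Gamma=\operatorname{diag}(\gamma_i)$. By $F(w)=0$ and (11), we have $(L+\Gamma)W\ge0$. Applying (10) to the matrix $L+\Gamma$, we obtain

$$\langle F(v),e\rangle=\langle F(v)-F(w),e\rangle\ge\langle(L+\Gamma)E,e\rangle\ge\varepsilon\langle(L+\Gamma)E,E\rangle\ge\varepsilon\langle LE,E\rangle.\qquad\square$$

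**Remark 2.** (i) By Theorem 1, the Euclidean distance to $w$ is nonincreasing along every trajectory of $\dot v=-F(v)$ in $\Omega$.

(ii) The inequality has a continuous form. Let Assumption 1 hold and let $R$ be a bounded open set. Let $v,w:R\to[0,M]$ satisfy $e,U,W\in H^1_0(R)$ and $-\Delta W\ge0$. Then

$$\int_R\nabla\big(\Phi(v)-\Phi(w)\big)\cdot\nabla(v-w)\,dx\ge0.$$

Indeed, the Dirichlet heat semigroup $S_t$ has a symmetric nonnegative kernel of mass at most $1$, and $W-S_tW\ge0$. The proof of (10), with integrals in place of sums, gives $\int_R(E-S_tE)\,e\ge0$. Divide by $t$ and let $t\downarrow0$.

## 3 Application to steady state reaction-diffusion problems

Let $R$ be the unit square, with $n=N^2$ interior grid points and $h=1/(N+1)$. Vectors are extended by zero to the boundary nodes. Let $\mathcal E$ be the set of pairs $(i,j)$ such that $j$ is the east or north neighbour of $i$ and at least one of the two is interior. We consider the mapping (1), with $G(v)_i=g_i(v_i)$ and

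$$\langle A(v)v,z\rangle=h^{-2}\sum_{\mathcal E}d(v_i,v_j)\,Dv\,Dz. \tag{12}$$

On a given edge we abbreviate $d(v_i,v_j)$ to $d(v)$. The two main edge coefficients are

$$d(p,q)=\delta(q)\qquad\text{and}\qquad d(p,q)=\bar\delta(p,q)=\int_0^1\delta(p+t(q-p))\,dt. \tag{13}$$

The first gives the scheme of [1, Section 3]. The second gives $A(v)v=L\Phi(v)$, where $L$ is now the five-point matrix of $-\Delta$. The following conditions also allow arithmetic and harmonic means.

**Regularity Conditions**

(I) The functions $\delta\in C^1([0,M])$ and $d\in C^1([0,M]^2)$ are positive, and $d(p,p)=\delta(p)$.

(II) For a constant $B$ independent of $N$, each $g_i$ is $B$-Lipschitz, $g_i(0)=0$, and $|s_i|\le B$.

These conditions hold throughout the section. The letters $c,K$ denote positive constants depending only on $\delta,d,M,B$. We write

$$\|z\|_L^2=\langle Lz,z\rangle,\qquad [z]^2=\sum_{\mathcal E}(Dz)^2=h^2\|z\|_L^2.$$

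The smallest eigenvalue of $L$ is $8h^{-2}\sin^2(\pi h/2)\ge8$, so $h\|z\|\le[z]$.

Proposition 3 shows that no fixed Lipschitz reaction makes $F$ monotone on the box.

**Proposition 3.** *If $\delta$ is not constant, then for all large $N$ there are distinct $v,v'\in\Omega$ with*

$$\langle F(v)-F(v'),v-v'\rangle\le-c\,h^{-2}\|v-v'\|^2.$$

*Proof.* Choose $p,p'\in(0,M)$ and $\alpha>1$ with $\alpha\delta(p)<\delta(p')$. Put $q=p+\alpha r$ and $q'=p'+r$. For a sufficiently small fixed $r>0$,

$$Q=(\alpha-1)r^2\Big(\alpha\big(d(p,q)+d(q,p)\big)-\big(d(p',q')+d(q',p')\big)\Big)<0.$$

Colour the interior nodes as a chessboard. Let $v$ take the values $p,q$ and $v'$ the values $p',q'$ on the two colours. An edge from the first colour to the second and an edge from the second to the first together contribute $Q$ to $h^2\langle F(v)-F(v'),v-v'\rangle$. The boundary edges contribute $O(N)$ and the reaction $O(1)$. The total is $N^2Q+O(N)$, while $\|v-v'\|^2\le M^2N^2$. $\square$

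Proposition 4 replaces the gradient bound in (3). It uses the standard Caccioppoli estimate and logarithmic cutoff.

**Proposition 4.** *Let $N\ge2$, let $w\in\Omega$ be a zero of $F$, and put $\omega=\max_{\mathcal E}|Dw|$. Then the following hold.*

*1) $\sum_{\mathcal E}(z_i^2+z_j^2)(Dw)^2\le K[z]^2$ for all $z\in\mathbb R^n$.*

*2) $\omega^2\le K/\log N$.*

*3) $[e]\le K[E]$ and $\|L^{-1}F(v)\|_L\le K\|e\|_L$ for all $v\in\Omega$.*

*Proof.* Let $\eta$ be a function on the nodes, not necessarily zero on the boundary, and put $S=\sum_{\mathcal E}(\eta_i^2+\eta_j^2)(Dw)^2$. Test $F(w)=0$ with $\eta^2w$, using

$$D(\eta^2w)=\tfrac12(\eta_i^2+\eta_j^2)Dw+\tfrac12(w_i+w_j)(\eta_i+\eta_j)D\eta.$$

Since $w$ and $s-G(w)$ are bounded, the Cauchy-Schwarz inequality gives

$$cS\le K\sqrt S\Big(\sum_{\mathcal E}(D\eta)^2\Big)^{1/2}+Kh^2\sum_i\eta_i^2.$$

Hence

$$S\le K\sum_{\mathcal E}(D\eta)^2+Kh^2\sum_i\eta_i^2. \tag{14}$$

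Taking $\eta=z$ proves 1).

For 2), fix an endpoint of an edge and let $r=\sqrt N$. At nodes $k$ grid steps from that endpoint in the maximum norm, put $\eta=(1-\log(1+k)/\log r)^+$. At most $8(k+1)$ edges join distance $k$ to distance $k+1$. On them $|D\eta|\le1/((k+1)\log r)$, and $D\eta=0$ if $k+1\ge r$. Therefore

$$\sum_{\mathcal E}(D\eta)^2\le\frac{8(1+\log r)}{(\log r)^2},\qquad h^2\sum_i\eta_i^2\le4r^2h^2\le\frac4N.$$

Since $\eta=1$ at the chosen endpoint, (14) proves 2).

For 3), we have $DE=\bar\delta(v)De+(\bar\delta(v)-\bar\delta(w))Dw$ and $|e_i|\le K|E_i|$. Thus

$$|De|\le K|DE|+K(|E_i|+|E_j|)|Dw|,$$

and 1) gives $[e]\le K[E]$. Similarly,

$$|d(v)Dv-d(w)Dw|\le K|De|+K(|e_i|+|e_j|)|Dw|.$$

By 1) and (II), $h^2|\langle F(v),z\rangle|\le K[e][z]$ for every $z$. Take $z=L^{-1}F(v)$. $\square$

Theorem 2 extends the inequality to the schemes (12). The point $v$ may oscillate arbitrarily, so consistency of the scheme is not enough for this.

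**Theorem 2.** *Let the Regularity Conditions hold, together with Assumption 1 for some $\theta<1$ and Assumption 2 for the mapping (1). There are $N_0$ and $\mu>0$, depending only on $\delta,d,M,B$, such that for $N\ge N_0$*

$$\langle F(v),v-w\rangle\ge\mu\,\|v-w\|_L^2\quad\text{for all } v\in\Omega. \tag{15}$$

*In particular, $w$ is the only zero of $F$ in $\Omega$.*

*Proof.* By Proposition 4 we may assume that $\omega\le1$ is as small as we wish. We write $o(1)$ for quantities that tend to zero with $\omega$, at a rate depending only on $\delta,d,M,B$.

*Step 1: the test function.* Now $a=(\Phi^{-1})'$ is positive and $C^1$ on $[0,\Phi(M)]$. Choose $\tau,\varepsilon>0$ with

$$\tau\max|a'|+\varepsilon<(1-\theta)\min a.$$

By (9), the function $y\mapsto a(y-\tau)-\varepsilon$ is admissible on $[\tau,\tau+\Phi(M)]$. Apply Proposition 2 to it and put $\chi_i=\chi(U_i+\tau,W_i+\tau)\ge0$. Then $\chi_i=0$ at boundary nodes, and

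$$W_i\chi_i\le E_ie_i,\qquad DE\,De-DW\,D\chi\ge\varepsilon(DE)^2,\qquad |D\chi|\le K(|Dv|+|Dw|). \tag{16}$$

On each edge define

$$T=\big(d(v)Dv-d(w)Dw\big)De-d(w)\,Dw\,D\chi.$$

Testing $F(v)-F(w)$ with $e$ and $F(w)=0$ with $\chi$ gives

$$h^2\langle F(v),e\rangle=\sum_{\mathcal E}T+h^2\sum_i\Big((s_i-g_i(w_i))\chi_i+(g_i(v_i)-g_i(w_i))e_i\Big).$$

The inequalities (11) use only Assumption 2. By them and (16), the $i$th term of the last sum is at least $\gamma_i(E_ie_i-W_i\chi_i)\ge0$. It remains to bound $T$ from below.

*Step 2: edges with $|De|>\sqrt\omega$.* Here $|Dw|\le\sqrt\omega\,|De|$ and $|Dv|\le2|De|$. Hence $|D\chi|+|DE|\le K|De|$. For small $\omega$,

$$T=d(v)(De)^2+(d(v)-d(w))Dw\,De-d(w)Dw\,D\chi\ \ge\ (\min d-K\sqrt\omega)(De)^2\ \ge\ c\,(DE)^2.$$

*Step 3: edges with $|De|\le\sqrt\omega$.* Here $|Dv|\le2\sqrt\omega$. Let $\rho=d/\bar\delta$. Since $d(v)Dv=\rho(v)DU$ and $d(w)Dw=\rho(w)DW$,

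$$T=\rho(w)\big(DE\,De-DW\,D\chi\big)+(\rho(v)-\rho(w))\,DU\,De. \tag{17}$$

The function $\rho(p,q)$ is positive and $C^1$, and it equals $1$ on the diagonal. Hence $\partial_p\rho+\partial_q\rho=o(1)$ in the band $|p-q|\le2\sqrt\omega$. This band contains the segment from $(w_i,w_j)$ to $(v_i,v_j)$. The derivative of $\rho$ along that segment is $(\partial_p\rho+\partial_q\rho)e_i+\partial_q\rho\,De$, so

$$|\rho(v)-\rho(w)|\le o(1)|e_i|+K|De|.$$

We have $|e_i|\le M$, and $|DU|$ is bounded both by $K(|Dw|+|De|)$ and by $K\sqrt\omega$. Therefore (16) and (17) give

$$T\ge c\,(DE)^2-o(1)\big((De)^2+e_i^2(Dw)^2\big).$$

*Step 4: summation.* By parts 1) and 3) of Proposition 4,

$$\sum_{\mathcal E}T\ge c[E]^2-o(1)[e]^2\ge\big(cK^{-2}-o(1)\big)[e]^2.$$

For small $\omega$ this proves (15). $\square$

Theorem 2 makes existing methods applicable to (1). Solodov and Svaiter [4] prove that their projection method converges to a solution of a variational inequality on a closed convex set, provided that $F$ is continuous, solutions exist, and (2) holds for each of them. By (15), $w$ is the only solution of the variational inequality for $F$ on $\Omega$. Their method therefore converges to $w$ from every feasible point, without derivatives or knowledge of the constants.

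Because (15) involves the energy norm, it also permits preconditioning, which is proposed as a research topic in [1, Section 5]. The next algorithm is Zarantonello's iteration with an extra term that handles the bounds. Each step needs one evaluation of $F$ at a feasible point and one Poisson solve. We denote by $P_\Omega$ the componentwise truncation to $[0,M]$.

> **Algorithm 1**
>
> **Require:** $u^0\in\Omega$ and $\lambda>0$;
>
> **for** $k=0,1,2,\dots$ **do**
>
> $\qquad v^k=P_\Omega(u^k)$;
>
> $\qquad u^{k+1}=u^k-\lambda L^{-1}F(v^k)-\lambda^2(u^k-v^k)$;
>
> **end for**

**Theorem 3.** *Under the hypotheses of Theorem 2, let $N\ge N_0$ and assume $s_i\le g_i(M)$ for all $i$. There is $\lambda_0>0$, depending only on $\delta,d,M,B$, such that for $0<\lambda\le\lambda_0$ and every $u^0\in\Omega$,*

$$\|v^k-w\|_L\le\lambda^{-1}\big(1-\lambda^2/4\big)^{k/2}\,\|u^0-w\|_L.$$

*Proof.* Let $\ell$ be the constant in part 3) of Proposition 4, and put $\lambda_0=\min\{1/2,\ \mu/(1+\ell^2)\}$. Drop the index $k$ and write

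$$X=\|v-w\|_L,\qquad Y=\|u-v\|_L,\qquad z=L^{-1}F(v)+\lambda(u-v).$$

If $u_i<v_i$, then $v_i=0$ and $F_i(v)\le0$. If $u_i>v_i$, then $v_i=M$ and $F_i(v)\ge0$. Hence $\langle F(v),u-v\rangle\ge0$. Together with (15), this gives

$$\langle Lz,u-w\rangle\ge\mu X^2+\lambda Y^2-\lambda XY\ge(\mu-\lambda/2)X^2+\lambda Y^2/2.$$

Also $\|z\|_L^2\le2\ell^2X^2+2\lambda^2Y^2$. Therefore

$$\begin{aligned}\|u-\lambda z-w\|_L^2&\le\|u-w\|_L^2-(2\lambda\mu-\lambda^2-2\lambda^2\ell^2)X^2-(\lambda^2-2\lambda^4)Y^2\\&\le\|u-w\|_L^2-\lambda^2X^2-\lambda^2Y^2/2.\end{aligned}$$

Since $\|u-w\|_L^2\le2(X^2+Y^2)$, each step multiplies $\|u-w\|_L^2$ by at most $1-\lambda^2/4$. The same estimate shows that $\lambda X\le\|u-w\|_L$. $\square$

**Remark 3.** When $0\le s_i\le g_i(M)$, the signs of $F_i$ on the faces of $\Omega$ guarantee that a zero exists, by the Poincaré-Miranda theorem. The hypothesis $s_i\le g_i(M)$ can be dropped from Theorem 3 if $w\le M/2$ and the algorithm is run with $F_i(v)+(2B/M)(v_i-M/2)^+$. The added term is Lipschitz, vanishes at $w$, preserves (15), and gives the required sign at $v_i=M$.

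## 4 Examples and optimality

We first list some diffusivities that satisfy Assumption 1.

**Example 1.** For $\Phi(t)=t^m$ we have $\delta'\Phi/\delta^2=1-1/m$. Theorem 1 covers every porous medium exponent $m>1$, and fast diffusion with $1/2\le m<1$.

**Example 2.** For $\delta(t)=e^{\alpha t}$ with $\alpha>0$, we have $\delta'\Phi/\delta^2=1-e^{-\alpha t}$. For $\delta(t)=(\delta_0+t)^\alpha$ with $\delta_0>0$ and $\alpha\ge-1/2$, we have $\Phi(t)<(\delta_0+t)^{\alpha+1}/(\alpha+1)$. In both cases one can take $\theta<1$ on every box.

**Example 3.** For $\delta(t)=\delta_0+\delta_1t^2$ with $\delta_0,\delta_1>0$,

$$\tfrac34\delta^2-\delta'\Phi=\tfrac1{12}(3\delta_0-\delta_1t^2)^2,$$

so $\theta=3/4$ works on every box. This includes $\delta=0.02+0.5\varphi^2$, used in [1] with $g=\varphi^2/(1+\varphi^2)$ and $M=100$. Although (3) fails, Remarks 1 and 3 show that Theorems 2 and 3 apply to these coefficients for every constant source in $[0,g(100)]$. The particular experiment in [1] uses a sign-changing source and a nonconservative difference formula, and is not covered.

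**Example 4.** For $\delta(t)=\delta_0+\delta_1t^3$ with $\delta_0,\delta_1>0$, which models heat conduction with radiation, $\delta^2-\delta'\Phi=(\delta_0-\delta_1t^3/2)^2$. Theorem 1 applies with $\theta=1$.

Theorem 4 says that the constant in (4) is optimal for both signs of $\delta'$, already on the square and without reaction.

**Theorem 4.** *Let $G=0$.*

*1) Let $\theta>1$ and $\sigma\in\{-1,1\}$. There are $M>0$ and a positive $\delta\in C^\infty([0,M])$ with $0\le\sigma\delta'\Phi\le\theta\delta^2$ and the following property. For either scheme in (13) and all large $N$, there is a source $s\ge0$, bounded independently of $N$, such that $F$ has a zero $w\in\Omega$ for which (2) fails.*

*2) The same conclusion holds for $F(v)=L\Phi(v)-s$ with $\Phi(t)=t^m$, for every $0<m<1/2$ and $M>0$.*

*Proof.* Let $W(x)=\sin(\pi x_1)\sin(\pi x_2)$. Since the constant $1/4$ in Hardy's inequality is optimal [15], there is $\zeta\in C_c^\infty(0,1)$ with

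$$\int_0^1\zeta'(t)^2\,dt<\frac{\theta^2}4\int_0^1\frac{\zeta(t)^2}{t^2}\,dt.$$

Put $\psi(x)=\zeta(x_1/r)\zeta(x_2)$. For small $r>0$,

$$\int_R\Big(|\nabla\psi|^2-\frac{\theta^2}{4}\frac{|\nabla W|^2}{W^2}\psi^2\Big)dx<0. \tag{18}$$

To see this, use $|\nabla W|^2/W^2\ge\pi^2\cot^2(\pi x_1)$, multiply by $r$, and let $r\to0$. Fix such a $\psi$, and let $W_0>0$ be the minimum of $W$ on its support.

We prove 1). Choose a smooth $\kappa:[0,2]\to[0,1]$ that equals $0$ on $[0,W_0/2]$ and $1$ on $[W_0,2]$. Define

$$a(y)=\exp\Big(-\sigma\theta\int_0^y\frac{\kappa(t)}t\,dt\Big),\qquad \Psi(y)=\int_0^ya,\qquad M=\Psi(2).$$

Let $\Phi=\Psi^{-1}$ and $\delta=\Phi'$. By (9), $\delta$ satisfies the stated bounds.

Put $Z=\psi/\sqrt{a(W)}$ and $U=W+\varepsilon Z$. For small $\varepsilon>0$ the function $U$ takes values in $[0,2]$, and

$$J=\int_R\nabla(U-W)\cdot\nabla\big(\Psi(U)-\Psi(W)\big)\,dx=\varepsilon^2\int_R\nabla Z\cdot\nabla\big(a(W)Z\big)\,dx+O(\varepsilon^3).$$

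The last integrand equals $|\nabla\psi|^2-\tfrac14\psi^2|\nabla\log a(W)|^2$, which is the integrand of (18). We can therefore fix $\varepsilon$ with $J<0$.

Let $v$ and $w$ be the grid values of $\Psi(U)$ and $\Psi(W)$, and define $s=A(w)w$. Then $F(w)=0$. By (12) and convergence of Riemann sums, $h^2\langle F(v),v-w\rangle\to J<0$.

It remains to check the source. For the second scheme in (13), $s=LW=8h^{-2}\sin^2(\pi h/2)\,W$, which is positive and bounded. For the first scheme and small $h$, the same formula holds at nodes with $W\le W_0/4$, because $\delta(w)$ is constant on their stencils. At the other nodes, Taylor's formula gives $s=2\pi^2W+O(h)>0$.

For 2), take $\theta=1/m-1>1$ in (18) and $\Psi(y)=y^{1/m}$, so that $ya'(y)/a(y)=\theta$. The function $Z$ is supported where $W\ge W_0$, so the same calculation applies with $s=LW$. This treats $M=2^{1/m}$, and homogeneity gives every $M$. $\square$

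## 5 Final remarks

On fine grids, a solution-dependent diffusivity destroys the monotonicity of (1) on the box. Under (4) and Assumption 2, monotonicity relative to the solution survives for the discretization $L\Phi(v)$. When (4) is strict and the data are regular, it also survives for the other five-point schemes on fine grids, and this suffices for the methods of Section 3.

The value of $N_0$ obtained from Proposition 4 is very large. The proof of Theorem 2 only needs $\max|Dw|$ to be small, as in the uniqueness criterion of [6], and this quantity is $O(h)$ when the difference quotients of the solution are bounded. We have not optimized $\mu$ or $\lambda_0$, and we report no numerical experiments. We make no convergence claim for the line search of [1], whose analysis uses monotonicity between pairs of points that are not solutions.

Theorem 4 shows that the constant in (4) is optimal, but not that (4) is necessary for each individual $\delta$. A description of all diffusivities with property (2) remains open. So do the treatment of reactions outside Assumption 2 and the extension to coefficients $\delta(x,\varphi)$ beyond the products $b(x)\delta(\varphi)$, which the weights in Theorem 1 already allow.
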